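# On the convergence of direct Chvátal closures in mixed integer programming

Claude

*Autonomous unpublished manuscript*

Chvátal's rounding rule has an obvious extension to problems with integer variables $x$ and continuous variables $y$: for integral $w$ and arbitrary $v$, bound $wx+vy$ by its maximum over those points of the relaxation at which $wx$ is an integer. Cook, Kannan and Schrijver defined the resulting closure and set it aside, because it can get stuck before reaching the mixed integer hull. We show that for pointed rational polyhedra and for compact convex sets, the intersection of the iterated closures is the mixed integer hull. The closure of a rational polytope need not be a polyhedron, however, and a single split cut may never be reached. Our main result is that the $k$th closure of a rational polytope with nonempty mixed integer hull lies within distance $O(\log k/\sqrt{k})$ of that hull, with a constant depending on the polytope. This order is best possible. When the hull is full-dimensional, it is attained by every facet inequality that is not valid for the polytope and whose $x$-part, scaled to have relatively prime integer coefficients, takes at least three integer values on the facet.

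## 1. Introduction

In pure integer programming, one rule generates all valid inequalities. If $w$ is integral and $wx\le\beta$ holds on a polyhedron $P$, then $wx\le\lfloor\beta\rfloor$ holds at the integral points of $P$. Imposing all such cuts gives the Chvátal closure of $P$. Chvátal [4] and Schrijver [15] proved the following.

**Theorem 1.** *The Chvátal closure of a rational polyhedron is a rational polyhedron, and finitely many repetitions of the operation give the integer hull.* □

Now let the variables be $(x,y)\in\mathbb R^{m+n}$, with only $x$ required to be integral, and let $P_I$ be the convex hull of the $x$-integral points of $P$. Cook, Kannan and Schrijver [5] introduced *split cuts*, the inequalities valid for both $P\cap\{cx\le j\}$ and $P\cap\{cx\ge j+1\}$ for some $c\in\mathbb Z^m$ and $j\in\mathbb Z$. They proved the first part of the next theorem. The second part is due to Owen and Mehrotra [12] for polytopes, and to Del Pia and Weismantel [7] in general.

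**Theorem 2.** *Let $P$ be a rational polyhedron.*

(i) *The split closure of $P$ is a polyhedron.*

(ii) *The iterated split closures of $P$ converge to $P_I$.* □

The convergence need not be finite [5], and the cases in which it is finite are studied in [1, 6]. For pure integer problems, Bhardwaj and Narayanan [2] have recently bounded the number of rounds by a polynomial in the input size.

The vector $c$ that justifies a split cut need have nothing to do with the cut itself, whereas Chvátal's rule uses no auxiliary vector. Cook, Kannan and Schrijver also wrote down the literal extension of that rule, namely the inequalities

$$wx+vy\le\sup\{w\bar x+v\bar y\mid(\bar x,\bar y)\in P,\ w\bar x\in\mathbb Z\}\qquad(w\in\mathbb Z^m,\ v\in\mathbb R^n).\tag{1}$$

We call these *direct cuts*. Their Example 1 shows that direct cuts remove nothing from the polyhedron $x_1+y\le\frac12,\ x_2+y\le1$, although it differs from its mixed integer hull. To our knowledge the resulting closure has not been studied since.

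That polyhedron contains a line, which the relaxation of a problem with nonnegative variables never does. So it is natural to ask whether direct cuts suffice in the absence of lines, and how fast they work. We show that they suffice in the limit. Direct cuts are a special kind of split cut, so for polytopes this strengthens Theorem 2(ii). We then determine the worst rate of convergence for a fixed rational polytope, which turns out to be $\log k/\sqrt k$.

Section 2 states and discusses the results, Section 3 contains the proofs, and Section 4 gives further examples. Standard facts on polyhedra and convex functions are taken from [16] and [14].

## 2. Direct cuts

For a closed convex set $K\subseteq\mathbb R^{m+n}$, write

$$h_K(u,v)=\sup\{ux+vy\mid(x,y)\in K\}.$$

The *direct closure* $K'$ is the set of points of $K$ that satisfy every direct cut for $K$. (In [5] it is denoted $P'_x$.) It is closed and convex, and it contains $K_I$. Put $K^{(0)}=K$ and $K^{(k+1)}=(K^{(k)})'$. The operation commutes with unimodular transformations and integral translations of $x$, and with invertible affine transformations of $y$.

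**Theorem 3.** *If $K$ is a compact convex set or a pointed rational polyhedron, then $\bigcap_kK^{(k)}=K_I$.*

The analogue of Theorem 2(i) is false, even with two 0–1 variables and one continuous variable.

**Example 1.** Write $\eta=x_1+x_2+y$, and let $P\subseteq\mathbb R^{2+1}$ be given by

$$0\le x_1\le1,\qquad0\le x_2\le1,\qquad-1\le\eta\le\min\{x_1,1-x_1\}.$$

Then $P_I$ is obtained by adding the split cut $\eta\le0$. We show that $P'$ is not a polyhedron.

Let $w=(1,k)$ with $k\ge1$. The upper boundary of the image of $P$ under $(x,y)\mapsto(wx,y)$ has vertices $(0,0)$, $(\frac12,0)$, $(k+\frac12,-1)$ and $(k+1,-2)$. The chord from $(k,-1+\frac1{2k})$ to $(k+1,-2)$ gives, after scaling, the direct cut

$$y+2\le\left(1+\tfrac1{2k}\right)(k+1-x_1-kx_2).\tag{2}$$

Letting $k\to\infty$, we find that $\eta\le0$ on $P'\cap\{x_2=1\}$. If $P'$ were a polytope, it would therefore satisfy $\eta\le C(1-x_2)$ for some $C$. To rule this out, we show that for $0<\varepsilon\le\frac12$ the point $p$ with $x=(\frac12,1-\varepsilon^2)$ and $\eta=\varepsilon/2$ lies in $P'$.

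It suffices to check, for each $w$ with $w_1\ge0$, that the image of $p$ under $(x,y)\mapsto(wx,y)$ is a convex combination of images of points of $P$ with $wx\in\mathbb Z$. We may assume $wx\notin\mathbb Z$ at $p$.

- If $w_1=0$, move $x_2$ to $0$ and to $1$, keeping $x_1$ and $\eta$ fixed.
- If $w_1\ge2$, keep $x_2$ fixed. The nearest values $x_1=\frac12-a$ and $x_1=\frac12+b$ with $wx\in\mathbb Z$ have $a+b\le\frac12$. The chord joining the highest points of $P$ over them has $\eta=\frac12-2ab/(a+b)\ge\frac14$ at $x_1=\frac12$, so $p$ lies on or below it.
- If $w=(1,k)$ with $k\le0$, then $p+\frac{\varepsilon}{2(1-k)}(k,-1,0)$ lies in $P_I$ and has the same image as $p$.
- If $w=(1,k)$ with $k\varepsilon^2\ge\frac12$, move $x_2$ to $\frac1{2k}$ and to $1-\frac1{2k}$, keeping $x_1$ and $\eta$ fixed.
- If $w=(1,k)$ with $0<k\varepsilon^2<\frac12$, then $k<wx<k+1$ at $p$. Also $p$ satisfies (2), since $\frac12+\frac\varepsilon2+\varepsilon^2\le\frac12+\varepsilon\le\frac12+k\varepsilon^2+\frac1{4k}$. So its image lies between the chord defining (2) and the image of a point of $P_I$.

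Our main result is the following.

**Theorem 4.** *Let $P$ be a rational polytope with $P_I\ne\emptyset$.*

(i) *There is a constant $C$, depending on $P$, such that for all $k\ge2$ every point of $P^{(k)}$ is within distance $C\log k/\sqrt k$ of $P_I$.*

(ii) *Suppose that $P_I$ is full-dimensional, and let $ax+by\le\beta$ define a facet of $P_I$, where the components of $a$ are relatively prime integers. If this inequality is not valid for $P$, and $ax$ takes at least three integer values on the facet, then there is a constant $c>0$ such that*

$$\max\{ax+by\mid(x,y)\in P^{(k)}\}\ge\beta+c\,\frac{\log k}{\sqrt k}\qquad\text{for all }k\ge2.$$

Thus, in any dimension, approximating such a facet inequality to within $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ rounds. The inequality $\eta\le0$ of Example 1 is an instance.

To obtain finite convergence, split closures are alternated in [5] with a rounding operation suggested by Tardos. Let $P=\{(x,y)\mid Ax+By\le d\}$ have integral data, and let the positive integer $\Delta$ bound the absolute values of the subdeterminants of $B$. The operation $\mathrm{ROUND}(\cdot,\Delta)$ takes each valid inequality with integral left-hand side, and lowers its right-hand side to the nearest fraction with denominator at most $\Delta$. A nonempty $P_I$ is described by finitely many inequalities already of this form, and distinct such fractions differ by at least $\Delta^{-2}$. So if $P$ is bounded, Theorem 3 gives

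$$\mathrm{ROUND}(P^{(k)},\Delta)=P_I\qquad\text{for all large }k.$$

For polytopes, then, the finite procedure of [5] needs only direct cuts and one final rounding.

**Remarks.** (i) The direct cuts with $v=0$ are the projected Chvátal–Gomory cuts of Bonami, Cornuéjols, Dash, Fischetti and Lodi [3]. They do not suffice for Theorem 3, since they remove nothing in Example 1.

(ii) The constant in Theorem 4(i) comes from a compactness argument, and we have no bound on it in terms of the input size. We claim no rate for unbounded polyhedra. Facets not covered by Theorem 4(ii) can be reached faster (see Section 4.2).

(iii) Kedlaya and Tynan [10] recognize piecewise linear convex functions with integral slopes from their restrictions to all rational lines, or to all axis-parallel lines. Lemma 5 below is a result of the same kind, which assumes convexity but uses only lines through the origin. Its proof combines their use of directional derivatives with the familiar tilting argument of [15]. Theorem 4(i) rests on a quantitative version of this lemma.

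## 3. Proofs of Theorems 3 and 4

We write $G'(u;e)$ for the one-sided derivative of a convex function $G$ at $u$ in direction $e$.

**Lemma 5.** *Let $G$ be a finite convex function on an open convex set $\Omega\subseteq\mathbb R^m$. Suppose that for each $w\in\mathbb Z^m$, the function $t\mapsto G(tw)$ is locally piecewise linear with integer slopes on $\{t>0\mid tw\in\Omega\}$. Then $G$ has an integral subgradient at every point of $\Omega$.*

**Proof.** Let $w\in\mathbb Z^m$, and let $I\subset(0,\infty)$ be a nondegenerate compact interval on which $G(tw)=jt+c$. An affine minorant of $G$ that is tight at an inner point of the segment $Iw$ is tight on the whole segment. So for each coordinate vector $e$, the number $d=G'(tw;e)$ is the same for all $t$ in the interior of $I$.

For large integers $N$, the function

$$f_N(t)=N\left(G\left(\tfrac tN(Nw+e)\right)-jt-c\right)$$

is convex on $I$ with integer slopes, and $f_N(t)\to td$ in the interior of $I$. Slopes of convex functions converge wherever the limit is differentiable, so $d$ is an integer.

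The points $tw$ obtained in this way are dense in $\Omega$. By upper semicontinuity of the subdifferential, $\nabla G$ is integral wherever it exists. It exists on a dense set and is locally bounded, and a limit of gradients is a subgradient. □

**Proof of Theorem 3.** Let $K^\infty=\bigcap_kK^{(k)}$. This set contains $K_I$, and we may assume it is nonempty. Let $N$ be the interior of the polar of the characteristic cone of $K$. Then $N\ne\emptyset$, and for $(u,v)\in N$ the sets $K\cap\{ux+vy\ge\beta\}$ are compact.

Let $(w,v)\in N$ with $w$ integral. Since $K^\infty\subseteq K^{(k+1)}$, the nested compact sets

$$\{(x,y)\in K^{(k)}\mid wx\in\mathbb Z,\ wx+vy\ge h_{K^\infty}(w,v)\}$$

are all nonempty. Hence $wx+vy$ attains its maximum over $K^\infty$ at a point with $wx\in\mathbb Z$.

Now fix $v$, and let $G(u)=h_{K^\infty}(u,v)$ on $\Omega=\{u\mid(u,v)\in N\}$. Applying the last statement to $(w,v/t)$, we see that $t\mapsto G(tw)$ has an integer subgradient at every $t>0$ with $tw\in\Omega$. So Lemma 5 applies. The subgradients of $G$ at $u$ are the $x$-parts of the maximizers of $ux+vy$ over $K^\infty$. Hence one of these maximizers is $x$-integral.

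It follows that $K_I\ne\emptyset$, and that $h_{K^\infty}\le h_{K_I}$ on $N$. The set $K_I$ is closed and has the same characteristic cone as $K$ (see [16, Section 16.7] for the polyhedral case). It is therefore described by its valid inequalities with normals in $N$, and so $K^\infty\subseteq K_I$. □

For Theorem 4(i) we study functions that satisfy the hypothesis of Lemma 5 approximately. Call $\varphi:\mathbb R\to\mathbb R$ *integer-sloped* if it is the maximum of finitely many functions $jt+c$ with $j\in\mathbb Z$ and $c\in\mathbb R$. A Lipschitz convex function $G:\mathbb R^m\to\mathbb R$ is *$\delta$-stuck* if for each $w\in\mathbb Z^m$ there is an integer-sloped $\varphi$ with

$$|G(tw)-\varphi(t)|\le\delta\qquad\text{for all }t\in\mathbb R.$$

Put $L(\delta)=\log(2+1/\delta)$, and let $|V|$ denote the Lebesgue measure of $V\subseteq\mathbb R$.

**Lemma 6.** *Let $G$ be $\delta$-stuck, where $0<\delta\le1$. Let $a,b\in\mathbb Z^m$, and let the positive integer $D$ be a Lipschitz constant for all the functions $t\mapsto G(u+ta)$ and $t\mapsto G(u+tb)$. Put*

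$$F(\alpha,\nu)=\nu\,G\big((a+\alpha b)/\nu\big).\tag{3}$$

*Let $J\subseteq[0,1]$ be an interval of length $\Lambda\ge\delta$, and let $0<\rho,\theta\le1$. Let $V$ be the set of $\nu\in[1,2]$ for which the difference quotients of $F(\cdot,\nu)$ on $J$ differ from each other by at most $\theta$, and all have distance at least $\rho$ from $\mathbb Z$. Then*

$$|V|\le C_D\left(\frac\delta{\Lambda^2}+\sqrt{\frac{\delta\theta}\Lambda}\right)\left(\frac1\rho+L(\delta)\right),$$

*where $C_D$ depends only on $D$.*

**Proof.** Constants in this proof depend only on $D$. The function $F$ is jointly convex for $\nu>0$, and is $D$-Lipschitz in $\alpha$. For a fraction $p/q\in[0,1]$, take $w=qa+pb$ and $t=1/(q\nu)$ in the definition of a $\delta$-stuck function. This gives

$$\Big|F(p/q,\nu)-\max_j\,(j/q+c_j\nu)\Big|\le2\delta\qquad(1\le\nu\le2),\tag{4}$$

where $j$ runs over a set of integers with $|j|\le2Dq$.

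Let

$$Q=\left\lceil C_0/\Lambda+(64\theta/(\delta\Lambda))^{1/4}\right\rceil,$$

where $C_0$ is a large absolute constant. An *arc* is an interval $[\alpha,\alpha']=[p/q,p'/q']\subseteq J$ between consecutive Farey fractions of order $Q$. Its length is $\tau=1/(qq')\ge Q^{-2}$, and $q,q'$ are relatively prime. For a given arc put

$$S(\nu)=F(\alpha,\nu)+F(\alpha',\nu)-2F\big(\tfrac12(\alpha+\alpha'),\nu\big).$$

*Claim.* For each arc, $|\{\nu\in V\mid S(\nu)\le\delta\}|=O\big(\delta Q^2(1/\rho+\log Q)\big)$.

*Proof of claim.* For a pair $(j,j')$, let $I$ be the interval of those $\nu\in[1,2]$ at which $j/q+c\nu$ attains the maximum in (4) for $\alpha$, and $j'/q'+c'\nu$ attains it for $\alpha'$. These intervals cover $[1,2]$. Put $z=j'q-jq'$, so that $j'/q'-j/q=\tau z$.

Let $\nu\in I\cap V$ with $S(\nu)\le\delta$, and let $r\le\frac12$ be the distance from $\nu$ to the nearer end of $I$. By convexity and (4), for either choice of sign,

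$$2F\big(\tfrac12(\alpha+\alpha'),\nu\big)\le F(\alpha,\nu\pm r)+F(\alpha',\nu\mp r)\le F(\alpha,\nu)+F(\alpha',\nu)\pm r(c-c')+8\delta.$$

Hence $r|c-c'|\le9\delta$. Again by (4), the difference quotient $\xi=(F(\alpha',\nu)-F(\alpha,\nu))/\tau$ satisfies $\tau|\xi-z|\le2|c-c'|+4\delta$. Therefore $r\tau|\xi-z|\le20\delta$. Since $|\xi-z|\ge\max\{\rho,|z|-D\}$, the points in question occupy a part of $I$ of measure at most

$$\frac{40\,\delta Q^2}{\max\{\rho,|z|-D\}}.$$

Now $z$ determines $j$ modulo $q$, and $z,j$ together determine $j'$. So each value of $z$ arises from at most $4D+1$ pairs. Also $|z|\le4DQ^2$. Summing over $z$ proves the claim.

Let $N_Q\sim3Q^2/\pi^2$ be the number of Farey fractions of order $Q$ in $[0,1]$. Niederreiter [11] proved that a subinterval of length $\Lambda$ contains $\Lambda N_Q+O(Q)$ of them, with an absolute implied constant. So for large $C_0$ there are at least $\Lambda Q^2/4$ arcs. At least $\Lambda Q^2/8$ of these have length at most $8/Q^2$; call them *short*.

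Fix $\nu\in V$. On each arc, $S(\nu)$ equals $\tau/2$ times the increase of the difference quotient from the left half to the right half. By convexity these increases add up to at most $\theta$. So the number of short arcs with $S(\nu)>\delta$ is at most $4\theta/(\delta Q^2)\le\Lambda Q^2/16$.

Thus each $\nu\in V$ belongs to the set in the claim for at least half of the short arcs, and $|V|$ is at most twice the bound in the claim. As $\log Q=O(L(\delta))$, the lemma follows. □

**Lemma 7.** *Let $H_1,H_2,\dots$ have a common Lipschitz constant, where $H_i$ is $\delta_i$-stuck and $\delta_i>0$. Let $s_i>0$ satisfy*

$$s_i\to0,\qquad\delta_iL(\delta_i)^2=o(s_i^3).\tag{5}$$

*Let $a\in\mathbb Q^m$, and suppose that $(H_i(a+s_iu)-H_i(a))/s_i\to H(u)$ for all $u$. Then:*

(i) *$H$ has an integral subgradient at $0$.*

(ii) *If $z$ is such a subgradient, there is no $b\in\mathbb Q^m$ for which the functions $f_i(\alpha)=H_i(a+\alpha b)-H_i(a)-\alpha bz$ satisfy $\min_{[0,1]}f_i=f_i(1)=-s_i$ for all $i$.*

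**Proof.** For a positive integer $N$, we may replace $H_i(u)$ by $NH_i(u/N)$ and multiply $a,b,s_i,\delta_i$ by $N$. This preserves the hypotheses and does not change $H$. So we may take $a$, and in (ii) also $b$, to be integral. We may also assume $H_i(a)=0$.

We take $i$ large and drop it from the notation, writing $L=L(\delta)$. All constants are independent of $i$. Given an integral $b$, define $F$ by (3) with $G=H_i$. Then

$$F(st,1)/s\to H(tb),\qquad F(\alpha,\nu)-F(\alpha,1)=O(\nu-1)\ \text{ on }[0,1]\times[1,2].\tag{6}$$

(i) By Lemma 5, it suffices to show that for each integral $b$, the right derivative of $t\mapsto H(tb)$ is an integer at every $t_0>0$. Suppose it is not. By right continuity there are $t_0<t_1<t_2<t_3$, an integer $j$ and $\rho>0$ such that all difference quotients of this function on $[t_0,t_3]$ lie in $[j+2\rho,j+1-2\rho]$.

By (6), there is $\kappa>0$ such that for $1\le\nu\le1+\kappa s$, the difference quotients of $F(\cdot,\nu)$ across $[st_0,st_1]$ and across $[st_2,st_3]$ lie in $[j+\rho,j+1-\rho]$. By convexity, so do all its difference quotients on $J=[st_1,st_2]$. Lemma 6 with $\theta=1$ gives

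$$\kappa s=O\big((\delta/s^2+\sqrt{\delta/s})L\big).$$

The right side is $o(s)$ by (5), a contradiction.

(ii) Suppose that $b$ exists. Subtracting $(u-a)z$ from $H_i(u)$ keeps it $\delta$-stuck, so we may assume $z=0$. Then $H\ge0$. Moreover $-s\le F(\alpha,1)\le0$ on $[0,1]$, and $F(1,1)=-s$. Choose $\kappa>0$ so that $|F(\alpha,\nu)-F(\alpha,1)|\le s/8$ for $\alpha\in[0,1]$ and $\nu\in U=[1,1+\kappa s]$.

Fix $\nu\in U$. Let $r(\alpha)\ge0$ be the negative part of the right derivative of $F(\cdot,\nu)$. It is nonincreasing, and $\alpha r(\alpha)\le2s$ on $[0,1]$ by convexity. Put

$$\alpha_j=2^{j+2}s,\qquad\sigma_j=\alpha_jr(\alpha_j)$$

for the $O(L)$ indices $j\ge0$ with $\alpha_j\le1$. Then $\sigma_j\le2s$, and $r\le\frac12$ on $[\alpha_0,1]$. Since $H\ge0$, we have $F(\alpha_5,1)\ge-o(s)$, and so

$$\sum_{j\ge5}\sigma_j\ge\int_{\alpha_5}^1r(\alpha)\,d\alpha\ge F(\alpha_5,\nu)-F(1,\nu)\ge s/2.$$

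Call $j\ge1$ *regular* for $\nu$ if $\sigma_j\ge\sigma_{j-1}/2$. For every $j$ we have $\sigma_j\le2^{l-j}\sigma_l$, where $l$ is the last regular index not exceeding $j$, or $l=0$ if there is none. The sum above is therefore at most $\sigma_0/16+2\sum_{l\text{ regular}}\sigma_l$. Hence

$$\sum_{j\text{ regular}}\sigma_j\ge s/8\qquad\text{for every }\nu\in U.\tag{7}$$

For $\sigma\in\{s,s/2,s/4,\dots\}$, let $V_{j,\sigma}$ be the set of $\nu\in U$ for which $j$ is regular and $\sigma<\sigma_j\le2\sigma$. Put $\rho=\sigma/\alpha_j\le\frac18$. For $\nu\in V_{j,\sigma}$, the difference quotients of $F(\cdot,\nu)$ on $[\alpha_{j-1},\alpha_j]$ lie between $-\min\{8\rho,\frac12\}$ and $-\rho$. Lemma 6 with $\theta=8\rho$ gives

$$\sigma|V_{j,\sigma}|=O\Big(\big(\delta/\alpha_j+\sqrt{\delta\sigma}\big)\big(1+2^{-j}L\big)\Big).$$

The classes with $\sigma<\delta/s^2$ contribute only $O(L\delta/s^2)=o(s)$ to (7). For the other classes, $\delta/\alpha_j\le\sqrt{\delta\sigma}$. Integrating (7) over $U$, we obtain

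$$\frac{\kappa s^2}{16}\le2\sum_j\sum_{\sigma\ge\delta/s^2}\sigma|V_{j,\sigma}|=O\Big(\sqrt{\delta s}\sum_j(1+2^{-j}L)\Big)=O\big(L\sqrt{\delta s}\big).$$

By (5) the right side is $o(s^2)$, a contradiction. □

**Proof of Theorem 4(i).** Fix a rational vector $v$, and put $G_k(u)=h_{P^{(k)}}(u,v)$ and $G_I(u)=h_{P_I}(u,v)$. For a convex function $G\ge G_I$, let $s(G)=\sup(G-G_I)$. We prove that

$$s(G_k)=O(\log k/\sqrt k).\tag{8}$$

As $P_I$ is described by finitely many rational inequalities, (i) then follows from Hoffman's error bound [9].

The direct cuts with $v=0$ imply the Chvátal cuts of the projection onto the $x$-space. So by Theorem 1, there is $k_0$ such that $P^{(k)}$ and $P_I$ have the same projection for $k\ge k_0$. For these $k$, the number $s(G_k)$ is finite.

The domains of linearity of $G_I$ are finitely many rational polyhedra. Write each as a rational polytope plus a cone. A convex function that is bounded above on such a polyhedron attains its maximum at a vertex of the polytope. So there is a finite set $Z\subset\mathbb Q^m$ on which $s(G)$ is attained whenever it is finite. In particular, $s(G_k)\to0$ by Theorem 3.

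*Claim.* There are $C$ and $k_1\ge\max\{3,k_0\}$ such that $s(G)^3\le C\delta L(\delta)^2$ whenever $\delta>0$, $G$ is $\delta$-stuck and $G_I\le G\le G_{k_1}$.

*Proof of claim.* Otherwise there are $\delta_i$-stuck functions $H_i$ with $G_I\le H_i\le G_{k_0+i}$, such that $s_i=s(H_i)$ satisfies (5). Being convex minorants of $G_0$, they have a common Lipschitz constant. Passing to a subsequence, we may assume that every $s_i$ is attained at the same $a\in Z$, and that the limit $H$ of Lemma 7 exists.

Let $z$ be an integral subgradient of $H$ at $0$. Since $H_i\le G_I+s_i$ with equality at $a$, we have $H\le G_I'(a;\cdot)$. So $z$ is a subgradient of $G_I$ at $a$. By linear programming duality and the integrality of $z$,

$$\gamma:=G_I(a)-az=\max\{vy\mid(z,y)\in P_I\}=\max\{vy\mid(z,y)\in P\}=\min_u\,(G_0(u)-uz).$$

The last minimum is attained at a rational point $a+b$. The function $H_i(u)-uz$ is then at least $\gamma$ everywhere, equal to $\gamma$ at $a+b$, and equal to $\gamma+s_i$ at $a$. This contradicts Lemma 7(ii), and the claim is proved.

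We now make one nearly stuck function out of many iterates, by a device familiar from the theory of monotone homogeneous maps (compare [8]). Let $k\ge k_1$ and $\delta>0$, with $k\delta\ge s(G_k)$, and put

$$G=\max_{0\le j\le k}\big(G_{k+j}-(k-j)\delta\big).$$

Then $G_{2k}\le G\le G_k$. The term $j=0$ can be omitted, because $G_k-k\delta\le G_I\le G_{2k}$.

For $w\in\mathbb Z^m$, the function

$$\varphi_l(t)=\max\{twx+vy\mid(x,y)\in P^{(l)},\ wx\in\mathbb Z\}$$

is integer-sloped. The direct cuts with coefficients $(\pm w,v/|t|)$, together with continuity at $t=0$, show that $G_{l+1}(tw)\le\varphi_l(t)\le G_l(tw)$. It follows that

$$G(tw)-\delta\le\max_{0\le j<k}\big(\varphi_{k+j}(t)-(k-j)\delta\big)\le G(tw).$$

So $G$ is $\delta$-stuck, and the claim gives $s(G_{2k})^3\le C\delta L(\delta)^2$.

Choose $A\ge1$ so that $A^2\ge12C$ and $s(G_k)\le A\log k/\sqrt k$ for $k=k_1$. Suppose this bound holds for some $k\ge k_1$, and take $\delta=A\log k/k^{3/2}$. Then $L(\delta)\le2\log k$, and

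$$s(G_{2k})^3\le\frac{4CA\log^3k}{k^{3/2}}\le\left(\frac{A\log2k}{\sqrt{2k}}\right)^3.$$

So the bound holds for all $k=2^ik_1$. As $s(G_k)$ is nonincreasing, (8) follows. □

The logarithm in Lemma 6 came from a harmonic sum. To show that it cannot be removed, we use a piecewise linear function whose pieces have harmonic lengths. For small $\lambda>0$ put

$$M=\lfloor\lambda^{-1/4}\rfloor,\qquad\ell=\frac{2\lambda}{1+\frac12+\dots+\frac1M},\qquad\nu_0=1-\lambda,\qquad\nu_j=\nu_{j-1}+\frac\ell j.$$

Then $\nu_M=1+\lambda$. As $\lambda\to0$ we have $\ell=\Theta(\lambda/\log(1/\lambda))$ and $\ell M^3\to0$. Define

$$\chi(\nu)=\sum_{j=0}^{M-1}\max\{0,\ \nu/\nu_j-1\}.$$

This is a maximum of affine functions with integer constant terms. On the piece $[\nu_{j-1},\nu_j]$ its slope is between $j/2$ and $2j$, and the slope rises by at least $\frac12$ at each breakpoint. So $\chi$ increases by at most $2\ell$ on each piece, and $0\le\chi\le2\ell M$ on $[\nu_0,\nu_M]$.

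**Lemma 8.** *Fix $c\in\mathbb R$ and $\gamma>0$. On the square $|\alpha|\le\lambda$, $|\nu-1|\le\lambda$, let*

$$\psi_c(\alpha,\nu)=\nu\phi(\alpha)+|\alpha|\chi(\nu),\qquad\text{where }\ \phi(\alpha)=c\alpha+\gamma\lambda^{-1/2}|\alpha|^{3/2}.$$

*If $\lambda$ is small enough, then for each point of the square there is an affine minorant of $\psi_c$ on the square that is within $O(\lambda\ell^2)$ of $\psi_c$ at that point. The constant depends only on $c$ and $\gamma$.*

**Proof.** Let $(\bar\alpha,\bar\nu)$ be the point. Changing the signs of $\alpha$ and $c$ if necessary, assume $\bar\alpha\ge0$. Let $\chi'$ be the slope of a piece containing $\bar\nu$. For $(\alpha,\nu)$ in the square, put

$$T=\phi(\alpha)-\phi(\bar\alpha)-\phi'(\bar\alpha)(\alpha-\bar\alpha),\qquad B=\chi(\nu)-\chi(\bar\nu)-\chi'\cdot(\nu-\bar\nu),$$

$$g=|\alpha-\bar\alpha|,\qquad E=|\chi(\nu)-\chi(\bar\nu)|,\qquad\mu=\max\{|\alpha|,\bar\alpha\}.$$

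Suppose $d$ pieces lie strictly between the chosen piece and one containing $\nu$. Then $E\le2\ell(d+2)$, and $B\ge\sum_{i=1}^d\frac i2\cdot\frac\ell M\ge d^2\ell/(4M)$. This gives the first of the following estimates. The second, for $\mu>0$, comes from $\phi''(\alpha)=\frac34\gamma(\lambda|\alpha|)^{-1/2}$:

$$E\le4\ell+4\sqrt{\ell MB},\qquad T\ge\tfrac38\gamma g^2/\sqrt{\lambda\mu}.\tag{9}$$

Consider the affine function

$$A(\alpha,\nu)=\psi_c(\bar\alpha,\bar\nu)+\big(\bar\nu\phi'(\bar\alpha)+\chi(\bar\nu)\big)(\alpha-\bar\alpha)+\big(\phi(\bar\alpha)+\bar\alpha\chi'\big)(\nu-\bar\nu).$$

We have $|\alpha|\chi\ge\alpha\chi$, $|\nu-\bar\nu|\le2E$ and $|\phi'|\le|c|+\frac32\gamma$. So with $C_1=1+2|c|+3\gamma$,

$$\psi_c-A\ge\nu T+\bar\alpha B+(\alpha-\bar\alpha)\big(\phi'(\bar\alpha)(\nu-\bar\nu)+\chi(\nu)-\chi(\bar\nu)\big)\ge\tfrac12T+\bar\alpha B-C_1gE.$$

It suffices to show that the last expression is at least $-O(\lambda\ell^2)$. If $\mu\le\lambda\ell/M$, this holds because $gE\le2\mu\cdot2\ell M\le4\lambda\ell^2$. So assume $\mu>\lambda\ell/M$. Then

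$$\ell M\le\sqrt{\ell M^3}\,\sqrt{\mu/\lambda}=o\big(\sqrt{\mu/\lambda}\big).\tag{10}$$

*Case 1: $\bar\alpha<\mu/2$.* Here $g\ge\mu/2$, so $T\ge\frac3{16}\gamma g\sqrt{\mu/\lambda}$. Since $gE\le2g\ell M$, (10) gives $C_1gE\le T/2$.

*Case 2: $\bar\alpha\ge\mu/2$.* By the inequality of arithmetic and geometric means, (9) and (10),

$$\tfrac14T+\bar\alpha B\ge\sqrt{T\mu B/2}\ge g\left(\tfrac3{16}\gamma B\sqrt{\mu/\lambda}\right)^{1/2}\ge4C_1g\sqrt{\ell MB}.$$

By (9), what remains is at least

$$\tfrac14T-4C_1g\ell\ge\tfrac3{32}\gamma g^2/\lambda-4C_1g\ell\ge-O(\lambda\ell^2).\qquad\square$$

**Proof of Theorem 4(ii).** The relative interior of the facet contains a point at which $ax$ is an integer. Also $b\ne0$, since $ax$ is not constant on the facet. By the invariances noted in Section 2, we may assume that the inequality is $x_m+y_1\le0$, and that this point has $x=(c_1,\dots,c_{m-1},0)$ and $y=0$.

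For $\alpha\in\mathbb R^{m-1}$, write $h_k(\alpha,v)=h_{P^{(k)}}((\alpha,1),v)$, and define $h_I$ in the same way from $P_I$. On the facet, $(x_1,\dots,x_{m-1},y)$ ranges over a neighbourhood of $(c_1,\dots,c_{m-1},0)$. Hence there is $\kappa>0$ with

$$h_I(\alpha,v)\ge\sum_i c_i\alpha_i+\kappa\|(\alpha,v-e_1)\|_\infty.$$

Let $W$ be the cube $\|(\alpha,v-e_1)\|_\infty\le\lambda$, and take $\gamma=\kappa/(4m)$. For $\varepsilon\le\kappa\lambda/4$ define

$$\Psi_\varepsilon(\alpha,v)=\varepsilon v_1+\sum_{i=1}^{m-1}\psi_{c_i}(\alpha_i,v_1).$$

On $W$ we have $\Psi_\varepsilon\le\sum_i c_i\alpha_i+\kappa\lambda/2+o(\lambda)$. So for small $\lambda$,

$$\Psi_\varepsilon<h_I\quad\text{on the boundary of }W.\tag{11}$$

By Lemma 8, at each point of $W$ the function $\Psi_\varepsilon$ is within $\delta=O(\lambda^3/\log^2(1/\lambda))$ of one of its affine minorants on $W$.

We use the following observation twice. Let $h$ be a finite sublinear function, and let $X$ be a cube of full dimension in a hyperplane missing the origin. Suppose that a linear function $f$ is less than $h$ on the relative boundary of $X$, and exceeds $h$ somewhere in $X$. Then $f\le h$ outside the cone generated by $X$, because the convex set $\{f>h\}$ meets that cone but not its boundary.

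*Claim.* If $h_k\ge\Psi_\varepsilon$ on $W$, then $h_{k+1}\ge\Psi_\varepsilon-\delta$ on $W$.

*Proof of claim.* Given a point of $W$, choose an affine minorant of $\Psi_\varepsilon$ on $W$ that is within $\delta$ of it at that point. The minorant has the form $(\alpha,1)x^*+vy^*$ for some $p=(x^*,y^*)\in\mathbb R^{m+n}$. If it is at most $h_I$ at the given point, we are done, since $h_{k+1}\ge h_I$. Otherwise we show that $p\in P^{(k+1)}$, which also suffices.

By (11) and the observation, $ux^*+vy^*\le h_{P_I}(u,v)$ unless $(u,v)$ is a positive multiple of some $((\alpha,1),\hat v)$ with $(\alpha,\hat v)\in W$. On $W$ the minorant is at most $\Psi_\varepsilon\le h_k$. Hence $p\in P^{(k)}$.

Consider now a direct cut for $P^{(k)}$ with coefficients $(w,v)$. We may assume $wx^*+vy^*>h_{P_I}(w,v)$, as otherwise $p$ satisfies it. Then $(w,v)=q((\alpha,1),\hat v)$, where $q=w_m$ is a positive integer and $(\alpha,\hat v)\in W$.

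Since $q\|\alpha\|_1$ is an integer, $\Psi_\varepsilon(\alpha,\cdot)$ is a maximum of affine functions $v'\mapsto j/q+v'\bar y$ with $j\in\mathbb Z$. Choose one that attains the maximum at $\hat v$. Then

$$j+v\bar y=q\,\Psi_\varepsilon(\alpha,\hat v)\ge wx^*+vy^*>h_{P_I}(w,v).\tag{12}$$

By (11) and (12), the observation applies to $f(t,v')=tj/q+v'\bar y$, the function $h(t,v')=h_{P_I}(tw/q,v')$, and the cube $X=\{(1,v')\mid\|v'-e_1\|_\infty\le\lambda\}$. On $X$ itself we have $f\le\Psi_\varepsilon\le h_k$. So

$$tj/q+v'\bar y\le h_{P^{(k)}}(tw/q,v')\qquad\text{for all }(t,v').$$

The right side is the support function of the image of $P^{(k)}$ under $(x,y)\mapsto(wx/q,y)$. Thus $P^{(k)}$ contains a point with $wx=j$ and $y=\bar y$. By (12), $p$ satisfies the cut. This proves the claim.

The facet inequality is not valid for $P$, so $h_0(0,e_1)>0$. As $\Psi_{\kappa\lambda/4}=O(\lambda)$, we have $h_0\ge\Psi_{\kappa\lambda/4}$ on $W$ for small $\lambda$. Also $\Psi_\varepsilon-\delta\ge\Psi_{\varepsilon-2\delta}$ on $W$. Applying the claim $k$ times gives

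$$h_k(0,e_1)\ge\frac{\kappa\lambda}4-O\left(\frac{k\lambda^3}{\log^2(1/\lambda)}\right).$$

Take $\lambda=c_0\log k/\sqrt k$, with $c_0>0$ a small constant. For large $k$ we have $\log(1/\lambda)\ge\frac13\log k$, and the right side is at least $\kappa\lambda/8$. Since $h_k(0,e_1)$ is nonincreasing in $k$, the remaining values of $k$ are covered by decreasing the constant. □

## 4. Examples

### 4.1. Fixed charge problems

The flow cover inequalities of Padberg, Van Roy and Wolsey [13] are shown in [5] to be split cuts. Consider the relaxation $P$ given by

$$y_1+y_2\le4,\qquad0\le y_1\le2x_1,\qquad0\le y_2\le3x_2,\qquad x_1,x_2\le1,$$

and its flow cover inequality

$$-x_1-2x_2+y_1+y_2\le1.$$

The inequality is tight at the affinely independent feasible points $(1,1,2,2)$, $(1,1,1,3)$, $(0,1,0,3)$ and $(1,0,2,0)$, and is slack at the origin. So $P_I$ is full-dimensional and the inequality defines a facet. On this facet, $-x_1-2x_2$ takes the values $-3$, $-2$ and $-1$. The point $(\frac12,1,1,3)\in P$ violates the inequality. By Theorem 4, its maximum violation after $k$ rounds of direct cuts is $\Theta(\log k/\sqrt k)$.

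### 4.2. Changes of variables

Split closures are unaffected by a substitution $y=\tilde y+Rx$, but direct closures are sensitive to it. If $\eta$ is taken as the continuous variable in Example 1, then $x_1+v\eta\le1$ is a direct cut for every $v>0$, and one round gives $P_I$.

In the other direction, let $m\ge2$, and let $P$ be a rational polytope with $P_I$ full-dimensional. Let $ax+by\le\beta$ be any rational facet inequality of $P_I$ that has $b\ne0$ and is not valid for $P$. The facet has a full-dimensional projection onto the $x$-space. So there is a vector $\tilde a$ with relatively prime integer components such that $\tilde ax$ takes at least three integer values on the facet. Choose a rational matrix $R$ with $a+bR=\tilde a$. In the variables $(x,\tilde y)$, the facet is approached at the rate $\Theta(\log k/\sqrt k)$.

### 4.3. Integral coefficients on the continuous variables

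Theorem 3 fails if $v$ in (1) is also required to be integral. Let

$$K=\{(x,y)\in\mathbb R^{1+1}\mid1\le x\le2,\ 0\le y\le\log x\}.$$

For integers $w$ and $v$, the maximum of $wx+vy$ over $K$ is attained either at a point with $x\in\{1,2\}$, or at a point of the curve with $w+v/x=0$. In both cases $wx$ is an integer. So the restricted cuts remove nothing from $K$, and no point of $K$ is ever removed from a larger set. In particular, they fail to converge to $P_I$ for every rational polygon $P\supseteq K$ that is sufficiently close to $K$.

## References

[1] A. Basu, G. Cornuéjols and F. Margot, "Intersection cuts with infinite split rank," *Mathematics of Operations Research* 37 (2012) 21–40.

[2] A. Bhardwaj and V. Narayanan, "A polynomial bound on split rank," arXiv:2611.16231 (2026).

[3] P. Bonami, G. Cornuéjols, S. Dash, M. Fischetti and A. Lodi, "Projected Chvátal–Gomory cuts for mixed integer linear programs," *Mathematical Programming* 113 (2008) 241–257.

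[4] V. Chvátal, "Edmonds polytopes and a hierarchy of combinatorial problems," *Discrete Mathematics* 4 (1973) 305–337.

[5] W. Cook, R. Kannan and A. Schrijver, "Chvátal closures for mixed integer programming problems," *Mathematical Programming* 47 (1990) 155–174.

[6] A. Del Pia, "On the rank of disjunctive cuts," *Mathematics of Operations Research* 37 (2012) 372–378.

[7] A. Del Pia and R. Weismantel, "On convergence in mixed integer programming," *Mathematical Programming* 135 (2012) 397–412.

[8] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Transactions of the American Mathematical Society* 356 (2004) 4931–4950.

[9] A.J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[10] K.S. Kedlaya and P. Tynan, "Detecting integral polyhedral functions," arXiv:0811.3241 (2008).

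[11] H. Niederreiter, "The distribution of Farey points," *Mathematische Annalen* 201 (1973) 341–345.

[12] J.H. Owen and S. Mehrotra, "A disjunctive cutting plane procedure for general mixed-integer linear programs," *Mathematical Programming* 89 (2001) 437–448.

[13] M.W. Padberg, T.J. Van Roy and L.A. Wolsey, "Valid linear inequalities for fixed charge problems," *Operations Research* 33 (1985) 842–861.

[14] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[15] A. Schrijver, "On cutting planes," *Annals of Discrete Mathematics* 9 (1980) 291–296.

[16] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).
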